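# Hurwitz Gains Stabilize Logarithmic Rotor Feedback Globally under Rate Control, but Not Always under Torque Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** A recent Geometric Algebra (GA) tracking design models the bivector angle of the attitude error as the state of a linear system, and so admits every Hurwitz gain. This paper asks which of these gains work on the exact kinematics. When the angular rate is the input, we give a complete answer. Proportional rotor feedback is asymptotically stable and attracts every rotor other than −1 if and only if its gain is nonsingular and has no eigenvalue with negative real part. No symmetry or definiteness is needed. For Hurwitz gains we find an explicit strict Lyapunov function, and the logarithmic law is globally exponentially stable along Carathéodory solutions. When torque is the input, a Hurwitz gain can produce an attracting upside-down spin. Sufficiently large scalar damping restores global exponential stability for every proportional gain with spectrum in the open right half-plane. Whenever the desired attitude stays well defined and its feedforward is exact, the globally exponentially stable loops give input-to-state stable position tracking.

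**Index Terms—** Attitude control, geometric algebra, matrix gains, global stability.

## I. INTRODUCTION

Linear design methods return full gain matrices, which need not be symmetric or positive definite. Global proofs for attitude control usually require an energy or an error angle to decrease, and therefore assume definiteness. This paper concerns the gains that pass the linear test and fail the definiteness test.

### A. Linear Models of the Rotational Error

Rubio Scola et al. [1] describe an underactuated unmanned aerial vehicle (UAV) as a cascade, in which the logarithm of an error rotor drives the position error. They take the derivative of this logarithm to be the angular velocity error. Their rotational model is then a double integrator, and their theorem covers every gain that makes it Hurwitz.

This identification is exact for rotations in a fixed plane. In general it omits a commutator of second order. We ask: *which gains accepted by the linear model are globally stabilizing once that commutator is restored?* The answer depends on a second feature of [1], namely that the angle is measured on rotors and ranges up to $2\pi$.

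### B. Related Work

The matrix-gain results for quaternion regulators [2], logarithmic proportional-derivative (PD) laws [3], hybrid feedback [4] and complementary filters [5] assume positive definite gains. The quaternion sliding variable of [6], applied to UAV cascades in [7], has a scalar slope. Sum-of-squares programming can certify a given closed loop numerically [8].

The closest problem arises in visual servoing, where calibration errors put a nonsymmetric matrix in the rate loop. Malis and Chaumette [9] give exact local conditions, together with global conditions that are sufficient in general and exact in special cases. Hu, Gans and Dixon [10] treat quaternion feedback when the symmetric part of that matrix is positive definite. We know of no earlier characterization for arbitrary gains in rotor feedback.

Our proof uses two classical tools, the Lyapunov matrix equation [11] and the kinematics of Rodrigues parameters [12]. The new step is to use the first to choose the center of the second. The resulting chart is generally not centered at the target, and in it the feedback is a multiple of a gradient.

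### C. Main Results

Assuming exact feedforward and unsaturated actuation, we prove the following.

- Under rate control, local asymptotic stability implies attraction of every rotor except −1. The stabilizing gains are determined exactly, and include some that are only marginally stable in the linear model (Theorem 1).
- The usual shortest-path laws fail on an open set if the symmetric part of a Hurwitz gain is indefinite. Tilting their switching surface repairs them (Theorem 2).
- Under torque control, large scalar damping gives global exponential stability for exactly those proportional gains that the linear model allows (Theorem 3).
- The damping required by the linear model can be too small by an arbitrarily large factor (Theorem 4).

Section II fixes notation and Section III develops the model. Section IV contains the stability analysis, and Section V treats two explicit gains. Sections VI and VII compare the results and conclude.

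## II. NOTATION AND TERMINOLOGY

We identify $a\in\mathbb R^3$ with the bivector $-\mathbf Ia$, where $\mathbf I$ is the unit trivector. The geometric product of bivectors becomes the quaternion product $ab=-a\cdot b+a\times b$. A rotor is $q=q_0+v\in\mathbb S^3$, with reverse $q^\dagger=q_0-v$. The matrix of $b\mapsto a\times b$ is $[a]$.

For $q\neq-1$, the logarithm is
$$x=\log q=h(q_0)\,v,\qquad h(q_0)=\frac{\arccos q_0}{\sqrt{1-q_0^2}},\qquad h(1)=1 .$$
We let $\log(-1)$ be any fixed vector of length $\pi$. Thus $|x|=\arccos q_0$ is half the rotation angle, and $|v|=\sin|x|$.

A real $3\times3$ matrix $K$ is *positive stable* if $-K$ is Hurwitz. It is *admissible* if it is nonsingular and has no eigenvalue with negative real part. The letters $c,C$ denote positive constants that may change between lines.

## III. DEVELOPMENT OF THE EXACT ERROR MODEL

Let $\dot R=\frac12R\Omega$ and $\dot R_{\rm d}=\frac12R_{\rm d}\Omega_{\rm d}$ describe the actual and desired rotors.

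**Assumption 1.** Either $\Omega$ is assigned directly (*rate control*), or three torques are available and the inertia is known (*torque control*). There is no saturation.

**Assumption 2.** Along the motion, $R_{\rm d}$ is defined for all time and $\Omega_{\rm d}$ is known. Under torque control, $\Omega_{\rm d}$ is locally absolutely continuous with known derivative.

### A. Rotational Error

Put $q=R_{\rm d}^\dagger R$ and $\omega=\frac12(\Omega-q^\dagger\Omega_{\rm d}q)$. Then $\dot q=q\omega$, that is,
$$\dot q_0=-v\cdot\omega,\qquad \dot v=q_0\omega+v\times\omega. \tag{1}$$
Under rate control the input is $\omega$. Under torque control, computed torque gives $\dot\omega=u$. The linear model replaces (1) by $\dot x=\omega$, whereas
$$\dot x=\omega+x\times\omega+O(|x|^2|\omega|).$$
Our basic object is the smooth system
$$\dot q=-q\,k,\qquad k=Kv. \tag{2}$$

### B. A Rotor That Symmetrizes the Gain

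**Lemma 1.** For every admissible $K$ there is a rotor $G=g_0+g$ such that
$$S=K(g_0I+[g]) \tag{3}$$
is symmetric and positive semidefinite. If $K$ is positive stable, we can take $g_0>0$ and $S\succ0$. Otherwise we can take $g_0=0$ and $g\cdot Kg>0$.

*Proof.* If $K$ is positive stable, so is $K^{-1}$. By Lyapunov's theorem there is $S_0\succ0$ with
$$K^{-1}S_0+S_0K^{-\top}=2I.$$
Hence $K^{-1}S_0=I+[a]$ for some $a\in\mathbb R^3$. Take $G=(1+a)/\sqrt{1+|a|^2}$, so that $S=g_0S_0$.

Otherwise, apply this construction to $K+\epsilon I$ and let $\epsilon\downarrow0$ along a sequence on which the rotors converge. The limit satisfies (3) with $S\succeq0$ and $g_0\ge0$.

If $g_0>0$, then $S$ is nonsingular and $K^{-1}S+SK^{-\top}=2g_0I$, which would make $K$ positive stable. So $g_0=0$ and $|g|=1$. Now $Sg=0$, and symmetry gives $0=S^\top g=-g\times K^\top g$. Thus $g\cdot Kg$ is a real eigenvalue of $K$, and it is positive by admissibility. ∎

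Fix this $G$ and write
$$G^\dagger q=W+n,\qquad W=g_0q_0+g\cdot v,\qquad b=Kg .$$
Since $v=g_0n+g\times n+Wg$, system (2) becomes
$$k=Sn+Wb,\qquad \dot W=n\cdot k,\qquad \dot n=-Wk-n\times k. \tag{4}$$

**Lemma 2.** Let $K$ be admissible. Along (2):

(i) $\dot W>0$ whenever $W=0$ and $q\ne\pm1$.

(ii) Where $W\neq0$, put $\rho=n/W$ and $F=\frac12\rho^\top S\rho+b\cdot\rho$. Then
$$\dot F=-\frac{|k|^2+(\rho\cdot k)^2}{W}. \tag{5}$$

*Proof.* In (i), $Sn=k\neq0$ and $S\succeq0$, so $\dot W=n^\top Sn>0$. In (ii), equation (4) gives
$$\dot\rho=-k-\rho\times k-(\rho\cdot k)\rho,\qquad \nabla F=S\rho+b=k/W.$$
Their inner product is (5). ∎

### C. A Strict Lyapunov Function

**Proposition 1.** Let $K$ be positive stable, and define
$$N=k^\top S^{-1}k,\qquad \Psi=1-\frac{W}{\sqrt{W^2+N}} .$$
Then $\Psi$ is smooth on $\mathbb S^3$. It has a nondegenerate minimum $\Psi(1)=0$ and a nondegenerate maximum $\Psi(-1)=2$, and $0<\Psi<2$ elsewhere. For some $c_0>0$, along (2),
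$$\dot\Psi=-\frac{W^2|k|^2+(n\cdot k)^2}{(W^2+N)^{3/2}}\le-c_0|v|^2. \tag{6}$$

*Proof.* The function $N$ is a positive definite quadratic form in $v$, and $W=\pm g_0\neq0$ when $v=0$. This gives smoothness and the range of $\Psi$. Near $\pm1$,
$$\Psi=1\mp\left(1-\frac{N}{2g_0^2}\right)+O(|v|^3),$$
which gives nondegeneracy.

Since $N/W^2=2F+b^\top S^{-1}b$, equation (5) yields
$$N\dot W-\tfrac12W\dot N=W^2|k|^2+(n\cdot k)^2 .$$
This holds for $W\ne0$, hence everywhere by continuity, and proves the equality in (6). The right side is positive off $\pm1$ by Lemma 2(i), and is at least $c|v|^2$ near $\pm1$. Compactness gives $c_0$. ∎

For $K=I$, this is the familiar function $1-q_0$.

Define the smooth vector $p(q)$ by $\dot\Psi=p\cdot\omega$ along (1). It vanishes at $\pm1$, and Proposition 1 gives
$$c|x|^2\le\Psi\le C|x|^2,\quad |p|\le C|v|,\quad p\cdot Kv\ge c_0|v|^2,\quad p\cdot Kx\ge c_0|x||v|. \tag{7}$$

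## IV. CLOSED-LOOP STABILITY ANALYSIS

Solutions are understood in the sense of Carathéodory: they are locally absolutely continuous and satisfy the equation almost everywhere. Let $x_2=x$ under rate control and $x_2=(x,\omega)$ under torque control.

**Definition 1.** The rotational loop is *globally exponentially stable* (GES) if a solution on $[0,\infty)$ starts from every state, and there are $c,C$ such that all solutions satisfy $|x_2(t)|\le Ce^{-ct}|x_2(0)|$.

The logarithm is discontinuous at $-1$, so GES does not conflict with the obstruction to continuous global stabilization [13]. We claim no robustness to measurement noise at that point.

**Lemma 3.** Let $V:[0,\infty)\to[0,M]$ be locally absolutely continuous and not identically $2$ on any interval. If $\dot V\le-cV|V-2|^{2/3}$ almost everywhere, then $V(t)\le Ce^{-ct}V(0)$, with $C$ depending only on $c$ and $M$.

*Proof.* The function $V$ is nonincreasing, so it equals $2$ at most once. While $V\ge1$ and $V\ne2$, the real cube root $(V-2)^{1/3}$ has derivative at most $-c/3$. Hence $V\le1$ after time $T=3(1+M^{1/3})/c$. From then on $\dot V\le-cV$, so $C=e^{cT}$ works. ∎

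### A. Rate Control

**Theorem 1 (Exact gain condition).** Let $K$ be any real $3\times3$ matrix.

(a) Under either $\omega=-Kv$ or $\omega=-Kx$, the rotor $1$ is locally asymptotically stable if and only if $K$ is admissible. In that case it attracts all of $\mathbb S^3\setminus\{-1\}$.

(b) The loop $\omega=-Kx$ is GES if and only if $K$ is positive stable.

*Proof.* (a) Off $-1$, the two vector fields differ by the positive smooth factor $h$, so it suffices to study (2). If $K$ is singular, equilibria accumulate at $1$. If $K$ has an eigenvalue with negative real part, linearization shows that $1$ is unstable. Now let $K$ be admissible.

*Step 1: every solution tends to $1$ or $-1$.* By Lemma 2(i), $W$ vanishes at most once along a nonconstant solution. The solution therefore eventually stays in one hemisphere $\mathcal H$, either $\{W>0\}$ or $\{W<0\}$. There $F$ is monotone along it, by (5). Thus $F$ is constant on $\Gamma\cap\mathcal H$, where $\Gamma\subset\overline{\mathcal H}$ is the forward limit set.

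Suppose that $\Gamma$ contains a point other than $\pm1$. By invariance and Lemma 2(i), it contains such a point in $\mathcal H$. At that point $\dot F\neq0$, which contradicts constancy. Since $\Gamma$ is connected, it is $\{1\}$ or $\{-1\}$.

*Step 2: no nonconstant solution tends to $-1$.* If $K$ is positive stable, the linearization $\dot v=Kv$ shows that $-1$ is a source.

Otherwise $g_0=0$. Suppose that a nonconstant solution tends to $-1$. Then
$$W\to0,\qquad n\to g,\qquad E:=n^\top Sn\to0,\qquad b\cdot n\to\lambda:=g\cdot Kg>0 .$$
By (4), $\dot W=E+(b\cdot n)W$. If $W$ were eventually positive, it would eventually increase and could not tend to zero. So $W<0$ for large $t$, and $F$ is bounded below by (5).

The identity $E=2FW^2+2(b\cdot n)|W|$ now gives, for large $t$,
$$E\ge\lambda|W|,\qquad \dot W\ge\tfrac\lambda2|W|. \tag{8}$$
The second inequality implies $\int_t^\infty|W|\le\frac2\lambda|W(t)|$. Since $Sn\cdot(n\times Sn)=0$, equation (4) also gives
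$$\dot E=-2W\,Sn\cdot(k+n\times b).$$
As $|Sn|\le C\sqrt E$, we obtain $|\frac{d}{dt}\sqrt E|\le C|W|$. Integrating from $t$ to $\infty$ yields $\sqrt{E(t)}\le C|W(t)|$. This contradicts the first inequality in (8), because $0\ne W\to0$.

*Step 3: the rotor $1$ is Lyapunov stable.* If not, there are $\delta\in(0,1)$ and solutions $q_j$, with $q_j(0)\to1$, that first reach $|q-1|=\delta$ at times $t_j$. Continuous dependence forces $t_j\to\infty$. A subsequence of $q_j(t_j+\cdot)$ converges to a solution $\bar q$ with
$$|\bar q(0)-1|=\delta,\qquad |\bar q(t)-1|\le\delta\quad(t\le0).$$
The vector field (2) is even in $q$, so $-\bar q(-t)$ is also a solution. It is nonconstant and stays within $\delta$ of $-1$ for $t\ge0$. This contradicts Steps 1 and 2.

(b) Exponential stability requires a Hurwitz linearization [11]. Conversely, let $K$ be positive stable. It has a real eigenvalue $\lambda>0$ with a unit eigenvector $a$, and $q(t)=\exp(\pi e^{-\lambda t}a)$ is a solution from $-1$. Existence from other rotors follows from (a).

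By (7) and the nondegeneracy of both extrema,
$$\dot\Psi\le-c_0|x||v|\le-c\Psi|\Psi-2|^{2/3}.$$
No solution rests at $-1$, because $K\log(-1)\neq0$. Lemma 3 and (7) give GES. ∎

Part (a) includes gains with eigenvalues $\lambda>0$ and $\pm i\nu$, $\nu\ne0$. For these, the linear model has undamped oscillations while the true attitude converges.

### B. Feedback without Unwinding

To treat $q$ and $-q$ alike, consider
$$\omega=-\kappa(q)Kv,\qquad \kappa(-q)=-\kappa(q). \tag{9}$$
For $\ell\in\{q_0,W\}$, say that $\kappa$ *switches on* $\ell$ if it is bounded and, on $\{\ell\neq0\}$, is locally Lipschitz with the sign of $\ell$. Three standard choices switch on $q_0$: the shortest-path factor $\operatorname{sgn}q_0$, the principal logarithm factor $h(|q_0|)\operatorname{sgn}q_0$, and the factor $2q_0$ that gives the error vector of [14].

**Theorem 2 (Switching surface).** Let $K$ be positive stable.

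(a) Suppose that $\kappa$ switches on $q_0$. If $K+K^\top\succeq0$, every solution with $q_0(0)\ne0$ tends to $\pm1$. Otherwise there is a nonempty open set from which no solution does so, even in Filippov's sense.

(b) If $\kappa$ switches on $W$, every solution with $W(0)\neq0$ tends to $\operatorname{sgn}W(0)$.

*Proof.* The set $\{W>0\}$ is forward invariant for (2) by Lemma 2(i). So is $\{q_0>0\}$ when $K+K^\top\succeq0$, since $\dot q_0=v^\top Kv$.

In both cases, a forward orbit of (2) in $\{\ell>0\}$ tends to $1$ by Theorem 1. Its closure is compact in $\{\ell>0\}$, so $\kappa$ is bounded away from zero on it. Hence (9) traverses the same orbit. The symmetry $q\mapsto-q$ handles $\{\ell<0\}$.

It remains to consider a unit vector $v_*$ with $v_*^\top Kv_*<0$. Near the half turn $q=v_*$, the flow of (2) strictly decreases $q_0$. Choose a small flow box with coordinates $(s,y)$ in which (2) is $\partial_s$ and $\{q_0=0\}=\{s=0\}$. Then $s$ and $q_0$ have opposite signs. Every Carathéodory or Filippov solution of (9) in the box satisfies $\dot y=0$ and $s\dot s\le0$, so it never leaves. ∎

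In particular, $\omega=-(W/g_0)Kv$ is a smooth, almost globally stabilizing law on $\mathrm{SO}(3)$ with any prescribed Hurwitz linearization $-K$.

### C. Torque Control

With scalar damping $d>0$, the rotational law of [1] is
$$\dot\omega=-Kx-d\omega. \tag{10}$$
Its linearized poles solve $s^2+ds+\lambda=0$, where $\lambda$ ranges over the eigenvalues of $K$. The linearization is therefore Hurwitz exactly when
$$d^2\operatorname{Re}\lambda>(\operatorname{Im}\lambda)^2\quad\text{for every such }\lambda. \tag{11}$$

**Theorem 3 (Sufficient damping).** The loop (1), (10) is GES for all sufficiently large $d$ if and only if $K$ is positive stable.

*Proof.* Necessity follows from (11). Let $K$ be positive stable.

*Existence.* The right side is measurable with linear growth, so a Filippov solution exists for all time [15]. Until it reaches $(-1,0)$, its visits to $q=-1$ are isolated, and it is a Carathéodory solution.

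From $(-1,0)$, continue with $q=\exp(sa)$ and $\omega=\dot sa$, where $Ka=\lambda a$, $|a|=1$ and
$$\ddot s+d\dot s+\lambda s=0,\qquad s(0)=\pi,\quad\dot s(0)=0.$$
Energy decay gives $|s|<\pi$ for $t>0$, so this solves (10).

*Lyapunov function.* Multiply time by $d$ and divide $\omega$ by $d$. The system becomes
$$\dot q=q\omega,\qquad\dot\omega=-\omega-\epsilon Kx,\qquad \epsilon=d^{-2}.$$
Define the smooth matrix $H(q)$ by $\dot p=H\omega$, and set
$$V=\Psi+p\cdot\omega+\gamma(1+q_0)|\omega|^2 .$$
The form $\omega^\top H\omega$ is negative definite near $-1$, where $\Psi$ has a nondegenerate maximum. Thus there is $c_1>0$ such that, for all large $\gamma$ and all $q$,
$$\omega^\top H\omega-2\gamma(1+q_0)|\omega|^2\le-3c_1|\omega|^2. \tag{12}$$
Fix such a $\gamma$, large enough that (7) also gives $V\ge c(|x|^2+|\omega|^2)$ for $q_0\ge0$. For $q_0\le0$, $\Psi$ is bounded away from zero. We can therefore fix $0<\delta\le c_1/\gamma$ such that
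$$c(|x|^2+|\omega|^2)\le V\le C(|x|^2+|\omega|^2)\quad\text{on }\mathcal B=\mathbb S^3\times\{|\omega|\le\delta\}. \tag{13}$$

Differentiation gives
$$\dot V=\omega^\top H\omega-2\gamma(1+q_0)|\omega|^2-\gamma(v\cdot\omega)|\omega|^2-\epsilon\,p\cdot Kx-2\gamma\epsilon(1+q_0)\,\omega\cdot Kx .$$
The inequality $s/2\le\tan(s/2)$ on $[0,\pi)$ implies $(1+q_0)|x|\le2|v|$. Using (7) and (12), we get on $\mathcal B$
$$\dot V\le-2c_1|\omega|^2-\epsilon c_0|x||v|+4\gamma\epsilon\|K\||v||\omega| .$$
Take $d$ so large that
$$\epsilon\le\min\left\{\frac{c_0c_1}{8\gamma^2\|K\|^2},\ \frac{\delta}{2\pi\|K\|}\right\}.$$
Young's inequality and $|v|\le|x|$ then give
$$\dot V\le-c_1|\omega|^2-\tfrac12\epsilon c_0|x||v|\le-cQ,\qquad Q:=|\omega|^2+|x||v|. \tag{14}$$

*Uniform convergence.* For $|\omega|\ge\delta$ we have $\frac d{dt}|\omega|\le-|\omega|/2$ and $|x|\le\pi|\omega|/\delta$. So $\mathcal B$ is forward invariant, and an exponential bound holds until it is entered.

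On $\mathcal B$, the continuous function $Q$ vanishes only at $(\pm1,0)$. Near $(1,0)$ we have $V\le CQ$. Near $(-1,0)$,
$$|V-2|\le C(|v|^2+|v||\omega|)\le CQ^{3/2}.$$
By compactness, $\dot V\le-cV|V-2|^{2/3}$ throughout $\mathcal B$.

If $V\equiv2$ on an interval, (14) forces the state to rest at $(-1,0)$. This is impossible, since $K\log(-1)\ne0$. Lemma 3 and (13) finish the proof. ∎

Large damping can be avoided by feeding back the true derivative $\dot v$ from (1). The next law is a matrix version of the sliding construction in [6], without its sign factor.

**Proposition 2.** Let $K$ and $L$ be positive stable. Under $u=-L(\omega+Kv)-K\dot v$, the state $(1,0)$ is locally exponentially stable and attracts almost every initial state.

*Proof.* The variable $\sigma=\omega+Kv$ satisfies $\dot\sigma=-L\sigma$. Let $P\succ0$ solve $L^\top P+PL=I$. By (7),
$$\tfrac d{dt}(\Psi+\gamma\sigma^\top P\sigma)\le-c_0|v|^2+C|v||\sigma|-\gamma|\sigma|^2.$$
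For large $\gamma$, LaSalle's principle shows that every solution tends to $(\pm1,0)$. The eigenvalues at these points are those of $\mp K$ and $-L$. Thus $(1,0)$ is a sink, while $(-1,0)$ is a hyperbolic saddle whose stable manifold has measure zero. ∎

### D. Trajectory Tracking

Let $x_1$ collect the position and velocity errors of a UAV of mass $m$, and let $w$ be an acceleration disturbance. The outer loop of [1] gives
$$\dot x_1=A_1^Cx_1+\begin{bmatrix}0\\ \frac fm(\mathbf t_{\rm d}-\mathbf t)+w\end{bmatrix},\qquad \frac fm\mathbf t_{\rm d}=\mathsf g\,\mathbf e_3-\ddot\xi_{\rm d}+K_1x_1 .$$
Here $f$ is the thrust, $\mathsf g$ is gravity, $\xi_{\rm d}$ is the reference and $K_1$ is the translational gain. The actual and desired thrust directions are $\mathbf t=R\mathbf t_0R^\dagger$ and $\mathbf t_{\rm d}=R_{\rm d}\mathbf t_0R_{\rm d}^\dagger$, with $|\mathbf t_0|=1$.

**Corollary 1.** Let $A_1^C$ be Hurwitz and $\ddot\xi_{\rm d}$ bounded, and use a GES loop from Theorem 1(b) or 3. There are $\chi\in\mathcal{KL}$ and $\lambda,C>0$ such that, along every motion satisfying Assumptions 1 and 2, $z=(x_1,x_2)$ obeys
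$$|z(t)|\le\chi(|z(0)|,t)+C\int_0^te^{-\lambda(t-s)}\big(|w(s)|+|w(s)|^2\big)\,ds. \tag{15}$$

*Proof.* We have $|\mathbf t_{\rm d}-\mathbf t|=2|\mathbf t_0\times v|\le2|x|$ and $f\le C(1+|x_1|)$. Let $y$ be the square root of a quadratic Lyapunov function for $A_1^C$. For a small $\lambda>0$,
$$\dot y\le-\lambda y+\lambda\phi\,(1+y)+C|w|,\qquad \phi(t)=C|x_2(0)|e^{-\lambda t}.$$
Since $\int_s^t\lambda\phi\le\phi(s)$,
$$y(t)\le e^{\phi(0)-\lambda t}y(0)+\int_0^te^{\phi(s)-\lambda(t-s)}\big(\lambda\phi(s)+C|w(s)|\big)\,ds .$$
Now use $e^\phi|w|\le|w|+|w|^2+(e^\phi-1)^2$ and $e^{\phi(s)}-1\le(e^{\phi(0)}-1)e^{-\lambda s}$. The terms without $w$, together with $|x_2(t)|$, are bounded by a $\mathcal{KL}$ function. ∎

Estimate (15) gives both input-to-state stability (ISS) and integral ISS. It therefore gives the Strong iISS estimates [16] sought in [1], now for the exact kinematics.

## V. CASE STUDIES

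### A. First Scenario: A Sheared Gain

Take
$$K=\begin{bmatrix}1&2\mu&0\\0&1&0\\0&0&1\end{bmatrix},\qquad G=\frac{1+\mu\mathbf e_3}{\sqrt{1+\mu^2}} .$$
All poles of the linearized rate loop equal $-1$, and the logarithmic rotor law is GES for every $\mu$. For $|\mu|>1$, the matrix $K+K^\top$ is indefinite, so the three standard laws of Section IV-B can be trapped at a half turn. Theorem 2 moves the switching surface to $q_0+\mu v_3=0$. On that surface, direct substitution in (2) confirms Lemma 2(i):
$$\tfrac d{dt}(q_0+\mu v_3)=(v_1+\mu v_2)^2+(1+\mu^2)(v_2^2+v_3^2)>0.$$

### B. Second Scenario: An Attracting Inverted Spin

For $\epsilon>0$, let
$$K_\epsilon=\frac2\pi\begin{bmatrix}\epsilon&-3\epsilon&0\\3\epsilon&\epsilon&0\\0&0&1/\epsilon\end{bmatrix}.$$
This matrix is normal and has positive definite symmetric part. By (11), the linearization of (10) is Hurwitz exactly when $d^2>18\epsilon/\pi$.

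**Theorem 4 (Failure of the Hurwitz test).** For $K=K_\epsilon$, $d=1$ and all sufficiently small $\epsilon$, the loop (1), (10) has a Hurwitz linearization and an orbitally exponentially stable periodic orbit. On this orbit,
$$\mathbf e_3\cdot q\mathbf e_3q^\dagger=-1+O(\epsilon^2).$$

*Proof.* Introduce the complex variables $\alpha=q_0+iv_3$, $\beta=v_1+iv_2$ and $\nu=\omega_1+i\omega_2$. With $\eta=\frac2\pi h(q_0)$, the equations are
$$\dot\alpha=i\omega_3\alpha-\beta\bar\nu,\qquad \dot\beta=\alpha\nu-i\omega_3\beta,$$
$$\dot\nu=-\nu-\epsilon(1+3i)\eta\beta,\qquad \dot\omega_3=-\omega_3-\epsilon^{-1}\eta\operatorname{Im}\alpha .$$
Where $\beta\ne0$, use the coordinates $X=\alpha/\epsilon$, $Z=\beta\bar\nu/\epsilon$, $\omega_3$ and $\arg\beta$. The first three satisfy
$$\begin{aligned}\dot X&=i\omega_3X-Z,\\ \dot Z&=-(1+i\omega_3)Z-(1-3i)\eta|\beta|^2+X|\nu|^2,\\ \dot\omega_3&=-\omega_3-\eta\operatorname{Im}X,\end{aligned} \tag{16}$$
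where
$$|\beta|^2=1-\epsilon^2|X|^2,\qquad |\nu|^2=\frac{\epsilon^2|Z|^2}{|\beta|^2},\qquad \eta=\tfrac2\pi h(\epsilon\operatorname{Re}X).$$
This closed system extends smoothly to $\epsilon=0$. There $\eta=|\beta|=1$ and $|\nu|=0$, and it has the equilibrium
$$(X,Z,\omega_3)=(2-i,\ 1+2i,\ 1).$$

The linearization at this point is
$$\begin{aligned}\delta\dot X&=i\,\delta X-\delta Z+(1+2i)\,\delta\omega_3,\\ \delta\dot Z&=-(1+i)\,\delta Z+(2-i)\,\delta\omega_3,\\ \delta\dot\omega_3&=-\delta\omega_3-\operatorname{Im}\delta X .\end{aligned}$$
The first two equations give the transfer function
$$\frac{\delta X}{\delta\omega_3}=\frac{(s-3)+i(2s+4)}{s^2+s+1-i}.$$
Taking its imaginary part coefficientwise and closing the loop gives the characteristic polynomial
$$(s+1)\big((s^2+s+1)^2+1\big)+2s^3+6s^2+7s+1=s^5+3s^4+7s^3+11s^2+11s+3 .$$
The first column of its Routh array is $1,\,3,\,10/3,\,2,\,5,\,3$, so it is Hurwitz. By the implicit function theorem, (16) has a nearby exponentially stable equilibrium for small $\epsilon$.

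At that equilibrium, $\arg\beta$ changes at the constant nonzero rate $-1+O(\epsilon)$. The equilibrium therefore lifts to an orbitally exponentially stable periodic orbit. Finally, $\mathbf e_3\cdot q\mathbf e_3q^\dagger=2|\alpha|^2-1=-1+O(\epsilon^2)$. ∎

Thus an open set of rotational errors converges to a spin in which the third body axis points almost opposite to its command. The Hurwitz hypothesis of [1, Theorem 1] does not suffice for the exact kinematics. Moreover, the linear damping threshold $\sqrt{18\epsilon/\pi}$ tends to zero while $d=1$ still fails.

## VI. COMPARATIVE ANALYSIS

Table I sets the gain conditions side by side. Theorem 1 replaces definiteness by a condition that is already necessary locally, so the condition cannot be weakened. Theorems 2 and 4 show that the result relies on both the rotor representation and rate actuation.

**TABLE I. Gain conditions and guarantees**

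| Reference | Rotational loop | Gain condition | Guarantee |
|---|---|---|---|
| [1] | Linear model, torque | Hurwitz | Global for that model |
| [10] | Quaternion, rate | $K+K^\top\succ0$ | Sufficient for regulation |
| [6], [7] | Sliding variable, torque | Positive scalar slope | Global convergence |
| Theorem 1(a) | Rotor, rate | Admissible (exact) | Stable, attracts every $q\ne-1$ |
| Theorem 1(b) | Logarithm, rate | Positive stable (exact) | GES |
| Theorem 2(b) | Tilted switching, rate | Positive stable | Almost global on $\mathrm{SO}(3)$ |
| Theorem 3 | Logarithmic PD, torque | Positive stable, large scalar damping | GES |
| Theorem 4 | Logarithmic PD, torque | Hurwitz | Not always almost global |

## VII. CONCLUSIONS

Under rate control, every constant matrix gain that stabilizes proportional rotor feedback locally also attracts every rotor except −1. For Hurwitz gains, one $3\times3$ Lyapunov equation supplies both a global certificate and a suitable switching surface. Under torque control, the linear test correctly identifies the proportional gains that scalar damping can stabilize, but it can underestimate the damping they need by any factor.

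### A. Future Work

Theorem 3 does not give the least sufficient damping, and a full classification for matrix damping remains open. Corollary 1 is conditional on Assumption 2. In particular, it does not treat motions on which the desired rotor becomes singular, as can happen when the commanded thrust vanishes.

## REFERENCES

[1] I. Rubio Scola, O. A. Garcia Alcantara, S. Sandoval, E. S. Espinoza Quesada, H. Haimovich, and L. R. Garcia Carrillo, "Globally asymptotically stable trajectory tracking of underactuated UAVs using geometric algebra," arXiv:2509.03484, 2025.

[2] B. Wie, H. Weiss, and A. Arapostathis, "Quaternion feedback regulator for spacecraft eigenaxis rotations," *J. Guid. Control Dyn.*, vol. 12, 1989.

[3] F. Bullo and R. M. Murray, "Proportional derivative (PD) control on the Euclidean group," *Proc. European Control Conf.*, 1995.

[4] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

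[5] K. J. Jensen, "Generalized nonlinear complementary attitude filter," arXiv:1110.0274, 2011.

[6] B. T. Lopez and J.-J. E. Slotine, "Sliding on manifolds: Geometric attitude control with quaternions," arXiv:2011.03648, 2020.

[7] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[8] F. Geyer, F. Tuttas, W. Fichter, and T. Cunis, "Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control," arXiv:2604.13727, 2026.

[9] E. Malis and F. Chaumette, "Theoretical improvements in the stability analysis of a new class of model-free visual servoing methods," *IEEE Trans. Robot. Autom.*, vol. 18, 2002.

[10] G. Hu, N. Gans, and W. E. Dixon, "Quaternion-based visual servo control in the presence of camera calibration error," *Int. J. Robust Nonlinear Control*, vol. 20, 2010.

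[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[12] M. D. Shuster, "A survey of attitude representations," *J. Astronaut. Sci.*, vol. 41, 1993.

[13] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[14] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," *Proc. IEEE Conf. Decision and Control*, 2010.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] A. Chaillet, D. Angeli, and H. Ito, "Combining iISS and ISS with respect to small inputs: The Strong iISS property," *IEEE Trans. Autom. Control*, vol. 59, 2014.
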